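\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{algorithmic,algorithm}
\usepackage{cite,xspace}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\etal}{\textit{et al.}\xspace}
\newcommand{\E}{\mathbb{E}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\Ct}{\mathcal{C}^t}
\newcommand{\St}{\mathcal{S}^t}
\newcommand{\GT}{\mathcal{G}_T}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Optimal Federated Client Selection under Partial Visibility: A Dithered Balancing Approach with Matching Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In federated learning (FL) under partial visibility, the server observes the updates of $M$ externally chosen clients in each round and averages $K$ of them. The guarantee of Hou \etal for this problem has an error floor proportional to the heterogeneity $\Gamma^2$ of the visible clients. Uniform sampling replaces this floor by a term of order $T^{-1/2}$ after $T$ rounds. We determine the best rate that any selection policy can achieve. For smooth sample losses in dimension $D$ and an arbitrary visibility sequence, in which no client needs to appear twice, we give a policy whose heterogeneity term is of order $\min\{(L\Delta\Gamma^2/(KT))^{1/2},(L\Delta\Gamma\sqrt{DM}/(KT))^{2/3}\}$, where $L$ is the smoothness constant and $\Delta$ is the initial gap. If $M\ge2K$, $D\ge\max\{K,\ln M\}$ and $T$ exceeds an explicit transient, the entire bound is optimal up to a universal constant, with no logarithmic loss. For $D\ge M$, no deterministic policy improves on $T^{-1/2}$. The main step shows that Gaussian dithering preserves the guarantee of an optimal online balancing walk although the walk's decisions change its later inputs.
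\end{abstract}

\IEEEPARstart{F}{ederated} Learning (FL) trains one model on data held by many clients~\cite{fedavg}. In edge deployments the server usually cannot decide which clients it reaches, because coverage and availability change from round to round. Hou \etal~\cite{hou} call this \emph{partial visibility}, and call the currently visible set a \emph{cluster}. They model client selection as a Partially Observable Markov Decision Process (POMDP). The observation consists of the local updates of the cluster, and the action is the set of $K$ updates to be averaged.

Their main theorem concerns top-$K$ selection by a fixed Q-network that is $L_Q$-smooth and has $\mu$-quadratic growth. Let $\GT$ be the mean squared gradient norm over $T$ rounds. With $k$ local steps of size $\eta$, clusters of size $M$ and $c=K/M$, the theorem reads
\begin{equation}\label{eq:hou}
\begin{split}
\GT\le{}&\frac{4\Delta}{k\eta T}+4\bar d^2+\frac{8L_Q}{\mu c}\bar\Gamma^2+\frac{16(L_Q+\mu c)}{\mu^2c}\bar\Delta_Q\\
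&+\frac{2L\eta\sigma^2}{K}+\frac43L^2k^2\eta^2G^2 .
\end{split}
\end{equation}
Here $\bar d^2$ and $\bar\Gamma^2$ measure inter-cluster and intra-cluster heterogeneity, and $\bar\Delta_Q$ is a gap in Q-values. The constants $\sigma^2$ and $G^2$ bound the variance and second moment of the stochastic gradients.

The third and fourth terms are caused by selection and do not vanish as $\eta\to0$. Sampling the cluster uniformly replaces them by $O(Lk\eta\Gamma^2/K)$, which is the best worst-case order we know of for this protocol. Uniform sampling, however, ignores the observations. This leaves open how much a policy can gain by using them.

We answer this question up to a constant factor. The optimal replacement for the two terms is
\begin{equation}\label{eq:new}
\frac{Lk\eta\,\Gamma^2}{K}\min\Big\{1,\frac{DLk\eta}{c}\Big\},
\end{equation}
where $D$ is the model dimension. Our contributions are the following. (1) We construct a randomized policy with the same observations and actions as in~\cite{hou} (Section~\ref{sec:methods}). (2) We prove that it attains~\eqref{eq:new} for every visibility sequence, without bounded gradients or assumptions on a Q-network (Theorem~\ref{th:upper}). With a tuned learning rate, the heterogeneity term then decays as $T^{-2/3}$. (3) We prove a matching lower bound for all policies, and show that deterministic policies cannot attain it (Theorem~\ref{th:lower} and Corollary~\ref{cor:rate}).

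\section{Related Work}

Guarantees for score-based client selection typically contain a bias term. This is the case for loss-based selection~\cite{cho}, submodular selection~\cite{divfl}, the determinantal scheduling of Xu \etal~\cite{adcs}, and~\eqref{eq:hou}. Uniform sampling has no bias and gives a heterogeneity term of order $(KT)^{-1/2}$~\cite{scaffold,yang}. Chen \etal~\cite{ocs} optimize the sampling probabilities in each round, which helps when update norms differ but leaves the worst-case order unchanged.

Other methods change the aggregation. SCAFFOLD~\cite{scaffold}, MIFA~\cite{mifa} and FedVARP~\cite{fedvarp} correct for heterogeneity with stored client information, and so rely on clients returning. Wang and Ji~\cite{wangji} analyze general participation by averaging it over windows of rounds, a device that we also use.

Vector balancing has been used to order a fixed training set. GraB~\cite{grab} and its paired version~\cite{cdgrab} balance the gradients of one epoch to order the next, and obtain $T^{-2/3}$ rates. Li \etal~\cite{li} extend this to client ordering, Carrell \etal~\cite{lowrank} give a low-rank analysis, and Cha \etal~\cite{cha} prove lower bounds for permutations. In these works every example or client is used once per epoch, in an order that the algorithm controls. Under partial visibility the order is external, unselected updates are discarded, and each decision moves the model at once.

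Our policy builds on online discrepancy theory. For input sequences fixed in advance, Alweiss \etal~\cite{als} obtain subgaussian prefix sums up to a logarithm, and Kulkarni \etal~\cite{krr} remove the logarithm. Liu \etal~\cite{lss} introduce walks that preserve a Gaussian law. Aden-Ali~\cite{adenali} couples three such walks to produce signs; see also Altschuler and Tikhomirov~\cite{at}. The walk below is a version of that construction. None of these guarantees holds for fully adaptive inputs, since vectors orthogonal to the current sum force it to grow~\cite{spencer}. We also borrow dyadic rounding~\cite{lsv}, and the use of added noise and relative entropy to control adaptivity~\cite{russo}. What is new is the bound for inputs that depend on earlier selections (Lemma~\ref{lem:residual}), the resulting convergence rate, and the matching lower bound.

\section{Methods}\label{sec:methods}

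\subsection{Problem Formulation}

Client $n\in\{1,\dots,N\}$ has the objective $F_n(W)=\E_{\xi\sim\mathcal D_n}l(\xi;W)$ on $\mathbb R^D$, and the goal is to minimize $F=\frac1N\sum_nF_n$. In round $t$ a cluster $\Ct$ is visible, and $F_{\Ct}$ denotes the mean of its objectives. Each $n\in\Ct$ starts from the global model $W^t_{n,0}=W^t$ and computes
\begin{equation}
W^t_{n,j+1}=W^t_{n,j}-\eta\nabla l(\xi^t_{n,j};W^t_{n,j}),\quad 0\le j<k.
\end{equation}
Its normalized update is $g_n^t=(W^t-W^t_{n,k})/(k\eta)$, and $\bar g^t$ is the mean update of the cluster. The server selects $\St\subseteq\Ct$ with $|\St|=K$ and sets
\begin{equation}\label{eq:agg}
W^{t+1}=\frac1K\sum_{n\in\St}W^t_{n,k}=W^t-\frac{k\eta}{K}\sum_{n\in\St}g_n^t .
\end{equation}
This is the recursion for which~\eqref{eq:hou} is derived. We measure performance by $\GT\triangleq\frac1T\sum_{t<T}\E\|\nabla F(W^t)\|^2$.

\subsection{POMDP Model}

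As in~\cite{hou}, the observation in round $t$ is $\{(W^t_{n,k},n)\}_{n\in\Ct}$ and the action is $\St$. A \emph{policy} is any map, possibly randomized, from the history of observations and actions to the next action. This includes top-$K$ selection by any Q-network, with any context length and exploration rule. Conversely, every policy is a top-$K$ rule for suitable randomized scores. The action may depend on the gradient noise of the current round.

\subsection{Dithered Balancing Solution}

Fix an integer $1\le H\le T$. We divide the rounds into $\lceil T/H\rceil$ consecutive \emph{windows} whose lengths differ by at most one. These lengths lie in $[H/2,H]$. In a window starting at $t_0$, the policy aims to keep the \emph{selection residual}
\begin{equation}
e^t\triangleq\sum_{t'=t_0}^{t-1}\ \sum_{n\in\mathcal S^{t'}}(g_n^{t'}-\bar g^{t'})
\end{equation}
small. Let $M$ bound the cluster size and $\Gamma$ the intra-cluster heterogeneity. The parameters are
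\begin{equation}\label{eq:par}
\begin{gathered}
R=KH,\quad J=\lceil\log_2(MH)\rceil,\quad \alpha=\sqrt{8KR/M},\\
B=2\sqrt M\,\Gamma,\quad B_\ell=6\cdot2^{-\ell/4}B,\quad \nu=1/(4\sqrt R).
\end{gathered}
\end{equation}

\subsubsection{Gaussian Walk}
A \emph{walk} holds three points $z^{(1)},z^{(2)},z^{(3)}$, initially independent with the standard Gaussian density $\varphi$ on $\mathbb R^D$. On an input $u$ with $\|u\|\le1$, put
\begin{equation}\label{eq:metro}
\pi_\pm(z)=\tfrac13\min\{1,\varphi(z\pm u)/\varphi(z)\}.
\end{equation}
The walk draws moves $\eps^{(h)}\in\{-1,0,1\}$ with $\Pr(\eps^{(h)}=\pm1)=\pi_\pm(z^{(h)})$. They are coupled, using fresh randomness, so that $\eps=\eps^{(1)}+\eps^{(2)}+\eps^{(3)}$ is always $\pm1$ (Fact~\ref{fact:couple}). The walk replaces each $z^{(h)}$ by $z^{(h)}+\eps^{(h)}u$ and returns the sign $\eps$.

\subsubsection{Dyadic Rounding}
Let $m=|\Ct|$. We start from the fractional selection
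\begin{equation}\label{eq:init}
p_n=2^{-J}\big(\lfloor2^JK/m\rfloor+\mathbf 1[n\in\mathcal A]\big),\quad n\in\Ct,
\end{equation}
where $\mathcal A$ is a uniformly random subset of the size that makes $\sum_np_n=K$.

At level $\ell=J,\dots,1$, all $p_n$ are multiples of $2^{-\ell}$ in $[0,1]$. Since $\sum_n2^\ell p_n=2^\ell K$, the number of clients with $2^\ell p_n$ odd is even and at most $2^\ell K$. Pair these clients in index order. Divide the pairs, also in order, into $K$ \emph{blocks} of at most $2^{\ell-1}$ pairs, allowing empty blocks.

An \emph{orientation} $\chi$ of a block assigns $(1,-1)$ or $(-1,1)$ to each of its pairs by independent fair coins, and $0$ to all other clients. For either sign $\eps$, the update $p\leftarrow p+\eps2^{-\ell}\chi$ preserves $\sum_np_n$, keeps $p$ in $[0,1]^m$, and makes $2^\ell p_n$ even on the block. After level $1$, the vector $p$ is therefore the indicator of a set of $K$ clients.

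\subsubsection{Dithering}
The update above changes $\sum_np_ng_n^t$ by $\eps v$, where $v=2^{-\ell}\sum_n\chi_ng_n^t$. Each level has its own walk to choose these signs. The walk sees $v$ only after Gaussian noise has been added and the result has been projected onto the unit ball by the map $\Pi$. The noise masks the dependence of $v$ on earlier selections. A second noisy test diverts rounds with a large spread
\[
\Lambda^t\triangleq\Big(\sum_{n\in\Ct}\|g_n^t-\bar g^t\|^2\Big)^{1/2}
\]
to uniform sampling.

\subsection{Algorithm}

Algorithm~\ref{alg:main} gives the policy. If $R<DM$ or $\Gamma=0$, the test is skipped and every round is uniform. Between rounds the policy stores $3J$ vectors and no per-client information.

\begin{algorithm}[!t]
\caption{Client selection by dithered balancing}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $T,K,M,\Gamma,H$ and the parameters~\eqref{eq:par}
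\FOR{$t=0,\dots,T-1$}
\STATE If a window starts, initialize $J$ independent walks
\STATE \textbf{Observation:} collect $g_n^t$ for $n\in\Ct$
\STATE \textbf{Test:} $\tilde\Lambda^t=\Lambda^t/B+\omega^t/\alpha$, with $\omega^t\sim\mathcal N(0,1)$
\IF{$\tilde\Lambda^t>2$}
\STATE \textbf{Uniform round:} draw a uniform $K$-subset $\St$
\ELSE
\STATE \textbf{Balanced round:} initialize $p$ by~\eqref{eq:init}
\FOR{$\ell=J,\dots,1$ and each block of level $\ell$}
\STATE Draw an orientation $\chi$; set $v=2^{-\ell}\sum_n\chi_ng_n^t$
\STATE $\tilde u=v/B_\ell+\nu\Omega$, with fresh $\Omega\sim\mathcal N(0,I_D)$
\STATE Give $u=\Pi(\tilde u)$ to walk $\ell$ and receive $\eps$
\STATE $p\leftarrow p+\eps2^{-\ell}\chi$
\ENDFOR
\STATE $\St=\{n:p_n=1\}$
\ENDIF
\STATE \textbf{Aggregation:} compute $W^{t+1}$ by~\eqref{eq:agg}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}

We first list the assumptions. We then bound the error of Algorithm~\ref{alg:main} and show that no policy does better.

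\begin{assumption}[$L$-Smoothness]\label{ass:smooth}
Every sample gradient $\nabla l(\xi;\cdot)$ is $L$-Lipschitz, and $F(W^0)-\inf F\le\Delta$.
\end{assumption}

\begin{assumption}[Bounded Variance]\label{ass:var}
The samples $\xi^t_{n,j}\sim\mathcal D_n$ are independent. For all $n$ and $W$, the vector $\nabla l(\xi;W)$ has mean $\nabla F_n(W)$ and $\E\|\nabla l(\xi;W)-\nabla F_n(W)\|^2\le\sigma^2$.
\end{assumption}

\begin{assumption}[Data Heterogeneity]\label{ass:het}
For all $t$ and $W$,
\begin{gather*}
\|\nabla F_{\Ct}(W)-\nabla F(W)\|^2\le d_{\Ct}^2,\\
\frac1{|\Ct|}\sum_{n\in\Ct}\|\nabla F_n(W)-\nabla F_{\Ct}(W)\|^2\le\Gamma^2 .
\end{gather*}
We write $\bar d^2=\frac1T\sum_{t<T}\E\,d_{\Ct}^2$.
\end{assumption}

\begin{assumption}[External Visibility]\label{ass:vis}
The sequence $(\Ct)$ is independent of the samples and of the policy's random choices, and $K\le|\Ct|\le M$. We write $c=K/M$.
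\end{assumption}

\begin{remark}[On the assumptions]
Assumption~\ref{ass:vis} admits every deterministic sequence with these cluster sizes. Relative to~\cite{hou}, we drop the bound $G$ and both conditions on $Q$. In exchange, we require smoothness of each sample loss, heterogeneity bounds at every $W$, and a common $\Gamma$ for all clusters. With exact local gradients, the first requirement is just smoothness of each $F_n$, which the proof in~\cite{hou} also uses.
\end{remark}

Define the selection error and the local drift by
\begin{align}
\mathbb S&\triangleq\frac{L\eta\sigma^2}{K}+\frac{Lk\eta\,\Gamma^2}{K}\min\Big\{1,\frac{DLk\eta}{c}\Big\},\label{eq:S}\\
\mathbb D&\triangleq L^2\eta^2(k-1)\big(\sigma^2+k\Gamma^2+k\bar d^2\big).
\end{align}
Throughout, $C$ denotes a universal positive constant whose value may change between occurrences.

\begin{theorem}[Convergence with Balanced Selection]\label{th:upper}
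There is a universal $\kappa>0$ with the following property. Suppose that Assumptions~\ref{ass:smooth}--\ref{ass:vis} hold, $\ln M\le DK$, $Lk\eta\le\kappa$, and $H=\lfloor\kappa/(Lk\eta)\rfloor\le T$. Then Algorithm~\ref{alg:main} satisfies
\begin{equation}\label{eq:upper}
\GT\le\frac{3\Delta}{k\eta T}+2\bar d^2+C(\mathbb S+\mathbb D).
\end{equation}
If, in addition, the clusters are independent across rounds and $\E\nabla F_{\Ct}(W)=\nabla F(W)$ for all $t$ and $W$, then $2\bar d^2$ can be replaced by $CLk\eta\bar d^2$.
\end{theorem}

\begin{remark}
The selection rule has to change for such a bound to hold. Take $D=K=1$ and two visible clients with losses $\frac L2W^2\pm\Gamma W$. The score $Q(v)=-v^2$ of a gradient $v$ is smooth and has quadratic growth. From $W^0=-\Gamma/L$ it always selects the client whose gradient is zero, so $\GT=\Gamma^2$ for all $\eta$ and $T$.
\end{remark}

\begin{theorem}[Lower Bound for All Policies]\label{th:lower}
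Fix $L,\Delta,\eta>0$, $\sigma,\Gamma,d\ge0$, and positive integers $D,T,k,K,M$ with $M\ge2K$ and $Lk\eta<1$. Call an instance admissible if it satisfies Assumptions~\ref{ass:smooth}--\ref{ass:vis} with $|\Ct|=M$ and $d_{\Ct}\le d$, for some population size $N$.

\textbf{(i)} There is an admissible instance on which every policy has
\begin{equation}\label{eq:lower}
\GT\ge\frac1C\min\Big\{L\Delta,\ \frac{\Delta}{k\eta T}+d^2+\mathbb S\Big\}.
\end{equation}

\textbf{(ii)} If $D\ge M$, then for every deterministic policy there is an admissible instance on which~\eqref{eq:lower} holds with the minimum in~\eqref{eq:S} replaced by $1$.
\end{theorem}

The drift $\mathbb D$ vanishes for $k=1$. For any $k$,
\begin{equation}\label{eq:drift}
\mathbb D\le\mathbb S+\bar d^2\quad\text{if } KLk\eta\le1\text{ and }K^2\le DM.
\end{equation}
In both cases, \eqref{eq:upper} and~\eqref{eq:lower} match at each learning rate covered by Theorem~\ref{th:upper}, as long as the bound is below the trivial scale $L\Delta$. Optimizing the learning rate gives the following.

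\begin{corollary}[Optimal Rate]\label{cor:rate}
Let $M\ge2K$, $D\ge\max\{K,\ln M\}$, and
\[
\mathcal R=\sqrt{\tfrac{L\Delta\sigma^2}{kKT}}+\min\Big\{\sqrt{\tfrac{L\Delta\Gamma^2}{KT}},\Big(\tfrac{L\Delta\Gamma\sqrt{DM}}{KT}\Big)^{2/3}\Big\}.
\]
Suppose that $d^2\le L\Delta$ and $KL\Delta/T\le\mathcal R\le L\Delta$. Then the infimum, over all policies and all $\eta<1/(Lk)$, of the worst-case value of $\GT$ over admissible instances is $\Theta(d^2+\mathcal R)$, with universal constants.
\end{corollary}

\begin{remark}
The condition on $\mathcal R$ holds for all large $T$ unless $\sigma=\Gamma=0$. The two branches of the minimum meet at $T^*=L\Delta D^2M^2/(K\Gamma^2)$. Before $T^*$, no Q-network improves on the worst-case order of uniform sampling. After $T^*$, balancing reduces the heterogeneity term by a factor $(T/T^*)^{1/6}$. For $\sigma=d=0$ and $D\ge M$, the optimal rate is thus $\Theta(T^{-2/3})$, while deterministic policies are limited to $\Omega(T^{-1/2})$.
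\end{remark}

All proofs are given in the Appendix.

\section{Conclusion}

We determined the optimal worst-case convergence rate of client selection under partial visibility, up to a universal constant. The floor caused by intra-cluster heterogeneity can be replaced by a term that is quadratic in the learning rate once $DLk\eta<c$. This needs no control over visibility and no returning clients, but it does need randomization when $D\ge M$.

\textbf{Limitations and Future Work.} Optimality refers to the protocol~\eqref{eq:agg} with a constant learning rate. A server free to average all visible updates would have no selection residual, and we claim no saving in communication. The policy reads the full updates, rather than the random projections that the network of~\cite{hou} uses, and it needs $L$ and $\Gamma$. Our admissible learning rate is smaller than that of~\cite{hou} by a constant factor. The constants are large, as is $T^*$ for large models, and we report no experiments. Matching bounds for $c>1/2$, and for the drift outside~\eqref{eq:drift}, remain open.

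\appendix

\subsection{Proof of Theorems~\ref{th:upper} and~\ref{th:lower}}

Appendix~\ref{app:key} states four lemmas, Appendix~\ref{app:main} derives the main results from them, and Appendix~\ref{app:lem} proves them.

We write $|X|_2=(\E\|X\|^2)^{1/2}$. A random vector $X$ is \emph{$b$-subgaussian} if $\E e^{\inner\theta X}\le e^{b^2\|\theta\|^2/2}$ for all $\theta$. For a window $\mathcal I=\{t_0,\dots,t_0+s-1\}$ we put $Y=W^{t_0}$ and
\begin{gather*}
\mathsf r=L\max_{t_0\le t\le t_0+s}|W^t-Y|_2,\\
\zeta^2=\frac1s\sum_{t\in\mathcal I}\E\frac1{|\Ct|}\sum_{n\in\Ct}\|g_n^t-\nabla F_n(W^t)\|^2 .
\end{gather*}
The iterates have finite second moments, because there are finitely many clients and their sample gradients are Lipschitz and square integrable.

\subsection{Key Lemmas}\label{app:key}

\begin{lemma}[Local updates]\label{lem:local}
Let Assumptions~\ref{ass:smooth}--\ref{ass:vis} hold and $Lk\eta\le1/2$.

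\textbf{(i)} Let $G_n^t(W)$ be the normalized update obtained from the starting point $W$ with the samples of client $n$ in round $t$. Then $G_n^t$ is $2L$-Lipschitz.

\textbf{(ii)} We have $g_n^t=\nabla F_n(W^t)+\phi_n^t+\psi_n^t$. Conditionally on all clusters and on the rounds before $t$, the $\phi_n^t$ are independent and centered, $|\phi_n^t|_2\le\sigma/\sqrt k$, and
\[
|\psi_n^t|_2\le2L\eta\big((k-1)\|\nabla F_n(W^t)\|+\sqrt{k-1}\,\sigma\big).
\]
\end{lemma}

\begin{lemma}[Dithered walk]\label{lem:walk}
Let $w_1,\dots,w_r$ be fixed vectors with $r\le R$, and let $\Omega_1,\dots,\Omega_r$ be independent standard Gaussian vectors. Suppose that an independently initialized walk receives $u_i=\Pi(w_i+\nu\Omega_i)$ and returns $\eps_i$. Then $\sum_i\eps_i(u_i-\nu\Omega_i)$ is $10$-subgaussian.
\end{lemma}

\begin{lemma}[Selection residual]\label{lem:residual}
Let Assumptions~\ref{ass:smooth}--\ref{ass:vis} hold, $Lk\eta\le1/2$ and $\ln M\le DK$. For every $H$, every window and $t_0\le t\le t_0+s$, Algorithm~\ref{alg:main} satisfies
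\[
|e^t|_2\le C\big(\sqrt{\min\{DM,R\}}\,\Gamma+\sqrt R\,\zeta+R\,\mathsf r\big).
\]
\end{lemma}

\begin{lemma}[One-sided jumps]\label{lem:jump}
Let $0\le\beta<1$, $y^0=0$ and $y^{t+1}=\beta y^t+I^t$, where $I^t\in\{0\}\cup[h,\infty)$. If $0\le\bar x^t\le h/4$ for all $t$, then
\[
\sum_{t<T}(\bar x^t-y^t)^2\ge\sum_{t<T}(\bar x^t)^2 .
\]
\end{lemma}

\subsection{Proof of the Main Results}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Fix a window. For $t_0\le t\le t_0+s$, define
\[
\mathcal E^t=\frac1s\sum_{t'=t_0}^{t-1}\big(\bar g^{t'}-\nabla F(Y)\big)+\frac{e^t}{Ks}.
\]
By~\eqref{eq:agg},
\begin{equation}\label{eq:move}
W^t-Y=-k\eta\big((t-t_0)\nabla F(Y)+s\,\mathcal E^t\big).
\end{equation}
Put $\mathsf g=|\nabla F(Y)|_2$ and $\mathsf E=\max_t|\mathcal E^t|_2$. Since $Lk\eta s\le\kappa$,
\begin{equation}\label{eq:r}
\mathsf r\le\kappa(\mathsf g+\mathsf E).
\end{equation}

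First, we bound $\mathsf E$. Let $\mathsf d^2=\frac1s\sum_{t\in\mathcal I}\E d_{\Ct}^2$ and
\begin{align*}
\mathsf b&=\max_t\Big|\frac1s\sum_{t'=t_0}^{t-1}\big(\nabla F_{\mathcal C^{t'}}(Y)-\nabla F(Y)\big)\Big|_2,\\
\mathsf a&=\frac{\sigma}{\sqrt{kR}}+\frac{\sqrt{\min\{DM,R\}}\,\Gamma}{R},\\
\mathsf c&=2L\eta\big((k-1)(\mathsf d+\Gamma)+\sqrt{k-1}\,\sigma\big).
\end{align*}
Define $\psi$ like $\zeta$, with $\psi_n^t$ in place of $g_n^t-\nabla F_n(W^t)$. Lemma~\ref{lem:local} and Assumption~\ref{ass:het} give
\begin{equation}\label{eq:psi}
\zeta\le\sigma/\sqrt k+\psi,\qquad \psi\le2\kappa(\mathsf g+\mathsf r)+\mathsf c .
\end{equation}
The cluster means of the $\phi_n^t$ are martingale differences with second moment at most $\sigma^2/(kK)$. Also, $|\nabla F_{\Ct}(W^t)-\nabla F_{\Ct}(Y)|_2\le\mathsf r$. Hence
\[
|\mathcal E^t|_2\le\mathsf b+\mathsf r+\frac{\sigma}{\sqrt{kKs}}+\psi+\frac{|e^t|_2}{Ks}.
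\]
Since $Ks\ge R/2$, Lemma~\ref{lem:residual} yields
\[
\mathsf E\le\mathsf b+C_1(\mathsf a+\mathsf r+\psi),
\]
where $C_1\ge1$ is universal and does not depend on $\kappa$. We set $\kappa=1/(100C_1)$ and $\mathsf N=\mathsf b+C_1(\mathsf a+\mathsf c)$. By~\eqref{eq:r} and~\eqref{eq:psi}, $\mathsf r+\psi\le4\kappa(\mathsf g+\mathsf E)+\mathsf c$. Thus $\mathsf E\le\mathsf N+(\mathsf g+\mathsf E)/25$, that is, $\mathsf E\le\frac1{24}\mathsf g+\frac{23}{24}\cdot\frac{25}{23}\mathsf N$. By convexity and $(25/23)^2\le1.2$,
\begin{equation}\label{eq:E}
\mathsf E^2\le\tfrac1{24}\mathsf g^2+\tfrac{23}{24}\cdot1.2\,\mathsf N^2 .
\end{equation}

Next, we apply smoothness to~\eqref{eq:move} at $t=t_0+s$. As $Lk\eta s\le1$,
\[
F(W^{t_0+s})\le F(Y)-\tfrac{k\eta s}2\big(\|\nabla F(Y)\|^2-\|\mathcal E^{t_0+s}\|^2\big).
\]
So $\mathsf g^2\le\mathsf P+\mathsf E^2$, where $\mathsf P=\frac2{k\eta s}\E[F(Y)-F(W^{t_0+s})]$. Together with~\eqref{eq:E}, this gives
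\[
\mathsf g^2\le\tfrac{24}{23}\mathsf P+1.2\,\mathsf N^2,\qquad
\mathsf E^2\le\tfrac1{23}\mathsf P+1.2\,\mathsf N^2 .
\]
For $t\in\mathcal I$, we have $|\nabla F(W^t)|_2\le\mathsf g+\mathsf r\le1.01\mathsf g+0.01\mathsf E$. Therefore
\begin{align*}
|\nabla F(W^t)|_2^2&\le1.02\,(1.01\mathsf g^2+0.01\mathsf E^2)\\
&\le a_0\mathsf P+1.25\,\mathsf N^2\\
&\le a_0\mathsf P+2\mathsf b^2+C(\mathsf a^2+\mathsf c^2),
\end{align*}
where $a_0=1.02\cdot24.25/23<3/2$.

Finally, we average over all rounds. The sum of $s\mathsf P$ over the windows telescopes to at most $2\Delta/(k\eta)$. Since $1/R\le2Lk\eta/(\kappa K)$, we have $\mathsf a^2\le C\mathbb S$. The average of $\mathsf c^2$ is at most $12\mathbb D$. By Cauchy--Schwarz, $\mathsf b^2\le\mathsf d^2$, whose average is $\bar d^2$. This proves~\eqref{eq:upper}.

If the clusters are independent and unbiased, the summands in $\mathsf b$ are independent and centered given $Y$. Then $\mathsf b^2\le\mathsf d^2/s\le CLk\eta\,\mathsf d^2$, which proves the last claim.
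\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
We give one instance for each term. This suffices, because the largest of four terms is at least a quarter of their sum. Put $\beta=(1-L\eta)^k$ and $\rho=1-\beta$, so that $Lk\eta/2\le\rho\le Lk\eta<1$.

\emph{Initial gap.} Give every client the loss $\frac\lambda2\|W\|^2$ with $\lambda=\min\{L,1/(4k\eta T)\}$, and start at gap $\Delta$. Then
\begin{equation}\label{eq:first}
\|\nabla F(W^t)\|^2=2\lambda\Delta(1-\lambda\eta)^{2kt}\ge\lambda\Delta\quad(t<T).
\end{equation}

In the remaining instances, each loss is $\frac L2\|W\|^2$ plus a linear term. The bound we prove for each is at least $L/256$ times its initial gap. If that gap exceeds $\Delta$, we decrease $d$, $\sigma$ or $\Gamma$ in the construction until it equals $\Delta$, and obtain $\GT\ge L\Delta/256$. We may therefore ignore the constraint on the gap.

\emph{Inter-cluster term.} Take $M$ permanently visible clients with no linear term, and $M$ invisible clients with linear term $2dW_1$. From $W^0=0$ the model never moves, so $\GT=d^2$.

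\emph{Noise term.} Let $p=L\eta/(12K)$, $A=\sigma/\sqrt p$ and $a=Ap/L$. Every client has the linear term $A(\xi-p)W_1$, where $\xi\sim\mathrm{Bernoulli}(p)$. The gradient variance is at most $\sigma^2$. The coordinate $x^t=W_1^t$ satisfies
\begin{gather*}
x^{t+1}=\beta x^t+\rho a-I^t,\\
I^t=\frac{\eta A}{K}\sum_{n\in\St}\sum_{j<k}(1-L\eta)^{k-1-j}\xi^t_{n,j}.
\end{gather*}
Since $(1-L\eta)^{k-1}\ge1/3$, a nonzero $I^t$ is at least $\eta A/(3K)=4a$. Start from $W^0=(a,0,\dots,0)$. Lemma~\ref{lem:jump} with $\bar x^t=a$ gives $\GT\ge L^2a^2=L\eta\sigma^2/(12K)$.

\emph{Intra-cluster term.} Let $p_0=\rho/(8K)$, and define integers
\[
(q,P)=\begin{cases}
\big(\max\{1,\lfloor Mp_0\rfloor\},\lceil\frac1{Mp_0}\rceil\big),&M\ge16K,\\[2pt]
\big(1,\lceil\frac1{2\rho}\rceil\big),&M<16K.
\end{cases}
\]
Put $p=q/(MP)$. In the first case $p_0/2\le p\le p_0$. In the second case $\frac1{2\rho}\le P\le\frac1\rho$, so again $p\ge p_0/2$. In both cases $(P-1)\rho\le1/2$, and hence $\beta^{P-1}\ge1/2$.

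There are $P$ disjoint clusters of size $M$, each with $q$ marked clients. Cluster $i\in\{1,\dots,P\}$ is visible when $t\equiv i\pmod P$. Let $D'=\min\{D,P\}$ and $A=\Gamma\sqrt{M/q}$. For $i\le D'$, client $n$ of cluster $i$ has the linear term
\[
A\big(\mathbf 1[n\text{ is marked}]-q/M\big)W_i .
\]
The other clusters have no linear term, and all gradients are exact. Every cluster objective equals $F=\frac L2\|W\|^2$, and the intra-cluster variance is at most $A^2q/M=\Gamma^2$.

Put $a=Ap/L$, $f=\rho Pa$ and $h=\rho A/(LK)$. Let $q^t$ be the number of marked clients selected in round $t$. For $i\le D'$, the coordinate $x^t=W_i^t$ satisfies
\begin{equation}\label{eq:kick}
x^{t+1}=\beta x^t+\mathbf 1[t\equiv i]\,(f-hq^t).
\end{equation}
Let $\bar x^t$ be the $P$-periodic solution with all $q^t=0$. Its mean is $f/(\rho P)=a$, and the ratio of its largest to its smallest value is $\beta^{-(P-1)}\le2$. Thus $a/2\le\bar x^t\le2a$. Start each of these coordinates on its periodic solution and the others at zero. The initial gap is at most $2LD'a^2$.

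If $M\ge16K$, then $h=\rho a/(Kp)\ge8a$. Lemma~\ref{lem:jump} gives $\sum_{t<T}(x^t)^2\ge Ta^2/4$.

If $M<16K$, then $a/2\le f=hK/M\le h/2$, so $|f-hq^t|\ge a/2$ for every integer $q^t$. Any $P$ consecutive rounds contain exactly one with $t\equiv i$. Hence~\eqref{eq:kick} gives $|x^{t+P}-\beta^Px^t|\ge a/4$, and so $(x^t)^2+(x^{t+P})^2\ge a^2/32$. For $T\ge2P$, summing over $t<T-P$ gives $\sum_{t<T}(x^t)^2\ge Ta^2/128$. For $T<2P$ we have $Lk\eta T\le4$, and~\eqref{eq:first} already gives $\GT\ge L\Delta/16$.

Apart from this last case, which is settled, summing over the $D'$ coordinates yields
\[
\GT\ge\frac{L^2D'a^2}{128}=\frac{p\,\Gamma^2}{128}\min\Big\{1,\frac DP\Big\}.
\]
Here $p\ge Lk\eta/(32K)$. If $P>1$, then $q=1$ and $1/P=Mp\ge Lk\eta/(32c)$. If $P=1$, the minimum equals $1$. This proves (i), since none of the instances depends on the policy.

\emph{Deterministic policies.} We adapt the orthogonality argument of~\cite{spencer}. Use exact gradients and $M$ new clients in each round. Given $W^t$, their linear terms are $\inner{b_n}{W}$, where the $b_n$ are the vertices of a centered regular simplex, have norm $\Gamma$, and are orthogonal to $W^t$. Such a simplex exists because $D\ge M$. The policy is deterministic, so this recursion can be carried out in advance and defines a fixed instance. Every cluster objective is $F=\frac L2\|W\|^2$.

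For every $K$-subset, the mean of the $b_n$ has squared norm $V=\frac{(M-K)\Gamma^2}{K(M-1)}\ge\frac{\Gamma^2}{2K}$. Therefore
\[
L^2\|W^{t+1}\|^2=\beta^2L^2\|W^t\|^2+\rho^2V .
\]
Starting at the fixed point of this recursion gives $\GT=\rho^2V/(1-\beta^2)\ge Lk\eta\Gamma^2/(8K)$. Together with the first three instances, this proves (ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
Write $\mathcal R=\mathcal R_0+\min\{\mathcal R_1,\mathcal R_2\}$ in the order displayed, and put $k\eta=x\Delta/(T\mathcal R)$. Then $\Delta/(k\eta T)=\mathcal R/x$ and
\[
\mathbb S=x\mathcal R_0^2/\mathcal R+\min\{x\mathcal R_1^2/\mathcal R,\ x^2\mathcal R_2^3/\mathcal R^2\}.
\]
For $x=\kappa$, we have $\mathbb S\le\mathcal R$, $KLk\eta\le\kappa$ and $H=\lfloor T\mathcal R/(L\Delta)\rfloor\le T$. Theorem~\ref{th:upper} and~\eqref{eq:drift} give the upper bound.

For the lower bound, $\mathcal R/x\ge\mathcal R$ if $x\le1$. If $x\ge1$, then $\mathbb S\ge\mathcal R/8$, because one of $\mathcal R_0$ and $\min\{\mathcal R_1,\mathcal R_2\}$ is at least $\mathcal R/2$. Theorem~\ref{th:lower}(i) completes the proof.
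\end{proof}

\subsection{Proof of the Lemmas}\label{app:lem}

We need three facts. The first is the three-way coupling used in~\cite{adenali,at}, and the other two are standard. We include proofs for completeness.

\begin{fact}\label{fact:couple}
For $\|u\|\le1$ and any three points, the moves with laws~\eqref{eq:metro} can be coupled so that their sum is always $\pm1$.
\end{fact}

\begin{proof}
The two density ratios in~\eqref{eq:metro} have product $e^{-\|u\|^2}$, so their sum is at least $2e^{-1/2}>1$. Hence $\pi_++\pi_-\ge1/3$, while $\pi_\pm\le1/3$. The pair $(\pi_+,\pi_-)$ is therefore a mixture of the types $(\frac13,0)$, $(0,\frac13)$ and $(\frac13,\frac13)$, with weights $1-3\pi_-$, $1-3\pi_+$ and $3(\pi_++\pi_-)-1$. Draw a type for each point.

We now fill a $3\times6$ table and return a uniformly random column. According to its type, a row must contain two entries $+1$, two entries $-1$, or two of each. Let $i$ be the number of rows of the third type. Fill $i$ columns completely, as follows.
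\begin{itemize}
\item If $i=1$, the other two rows use their own signs, and the third-type row opposes one of them.
\item If $i=2$, the third-type rows use $(+,-)$ and then $(-,+)$. The other row uses its own sign twice.
\item If $i=3$, use $(+,+,-)$, $(+,-,+)$ and $(-,+,+)$.
\end{itemize}
There remain $6+2i-3i=6-i$ nonzero entries. Put one in each remaining column and fill the rest with zeros. Every column sums to $\pm1$.
\end{proof}

\begin{fact}\label{fact:kl}
\textbf{(i)} A sum of $b_i$-subgaussian vectors, with arbitrary dependence, is $(\sum_ib_i)$-subgaussian.

\textbf{(ii)} If $X\in\mathbb R^D$ is $b$-subgaussian under $\mathbb P_0$, then for every law $\mathbb P$,
\[
\E_{\mathbb P}\|X\|^2\le4b^2\big(D+\mathrm{KL}(\mathbb P\|\mathbb P_0)\big).
\]
\end{fact}

\begin{proof}
Part (i) is H\"older's inequality with weights $b_i/\sum_jb_j$. For (ii), let $\Omega$ be an independent standard Gaussian vector. Under $\mathbb P_0$,
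\[
\E e^{\|X\|^2/(4b^2)}=\E e^{\inner\Omega X/(\sqrt2b)}\le\E e^{\|\Omega\|^2/4}=2^{D/2}.
\]
Apply the entropy inequality $\E_{\mathbb P}f\le\mathrm{KL}(\mathbb P\|\mathbb P_0)+\ln\E_{\mathbb P_0}e^f$~\cite{blm}.
\end{proof}

\begin{fact}\label{fact:tail}
For standard Gaussians $\omega\in\mathbb R$ and $\Omega\in\mathbb R^D$, and $x\ge0$, both $(|\omega|-x)_+$ and $(\|\Omega\|-\sqrt D-x)_+$ have $|\cdot|_2$-norm at most $2e^{-x^2/4}$.
\end{fact}

\begin{proof}
By Gaussian concentration~\cite{blm}, each variable exceeds $y>0$ with probability at most $2e^{-(x+y)^2/2}\le2e^{-x^2/2}e^{-y^2/2}$. Integrate against $2y\,dy$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Two local runs with the same samples, started at $W$ and $W'$, remain within $(1+L\eta)^k\|W-W'\|\le2\|W-W'\|$ of each other. Averaging their gradients gives (i).

For (ii), set
\begin{align*}
\phi_n^t&=\frac1k\sum_{j<k}\big(\nabla l(\xi^t_{n,j};W^t_{n,j})-\nabla F_n(W^t_{n,j})\big),\\
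\psi_n^t&=\frac1k\sum_{j<k}\big(\nabla F_n(W^t_{n,j})-\nabla F_n(W^t)\big).
\end{align*}
The summands of $\phi_n^t$ are martingale differences that use only the samples of client $n$, which gives the claims on $\phi_n^t$. Let $x=\max_{j<k}|W^t_{n,j}-W^t|_2$, computed conditionally. The local recursion gives
\[
x\le\eta(k-1)\big(\|\nabla F_n(W^t)\|+Lx\big)+\eta\sqrt{k-1}\,\sigma .
\]
Rearrange using $Lk\eta\le1/2$, and note that $|\psi_n^t|_2\le Lx$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:walk}]
Condition on all $\Omega_i$, so that the inputs are fixed. Given the past of all three points, the move of each point has the law~\eqref{eq:metro}. Each point, together with its moves, is therefore a Markov chain.

Consider one step of one point, with move $\varsigma$ and $z'=z+\varsigma u$. We have $\varphi(z)\pi_+(z)=\varphi(z+u)\pi_-(z+u)$. Thus, for $z\sim\varphi$,
\begin{equation}\label{eq:rev}
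(z,\varsigma,z')\ \text{and}\ (z',-\varsigma,z)\ \text{have the same law.}
\end{equation}
In particular, each point stays standard Gaussian. The sum $\sum_i\eps_iu_i$ equals the three final points minus the three initial points. It is $6$-subgaussian by Fact~\ref{fact:kl}(i).

It remains to bound $\nu\sum_i\eps_i\Omega_i$, in which the signs depend on the noise. We use reversibility to show that the moves behave like martingale increments, a phenomenon also exploited in~\cite{npss}. For $a\in\mathbb R$, define an operator on $L^2(\varphi)$ by
\[
(\mathcal P^af)(z)=\E[X\mid z],\qquad X=e^{a\varsigma}f(z').
\]
We claim that
\begin{equation}\label{eq:op}
\|\mathcal P^a\|\le\exp\big(\min\{|a|,3a^2\}\big).
\end{equation}
The bound $e^{|a|}$ is immediate. Given $z$, the move is zero with probability at least $1/3$, and then $X=f(z)$. So $\mathrm{Var}(X\mid z)\ge\frac13\E[(X-f(z))^2\mid z]$, and
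\[
\|\mathcal P^af\|^2\le\E X^2-\tfrac13\E(X-f(z))^2 .
\]
By~\eqref{eq:rev}, $\E[(X^2-f(z)^2)e^{-a\varsigma}]=0$. Put
\begin{align*}
U&=(X+f(z))(1-e^{-a\varsigma})\\
&=f(z')(e^{a\varsigma}-1)+f(z)(1-e^{-a\varsigma}).
\end{align*}
Then $|U|_2\le2(e^{|a|}-1)\|f\|$ and
\begin{align*}
\E X^2-\|f\|^2&=\E[(X-f(z))U]\\
&\le\tfrac13\E(X-f(z))^2+\tfrac34\E U^2 .
\end{align*}
Hence $\|\mathcal P^a\|^2\le1+3(e^{|a|}-1)^2$. For $|a|\le1/3$, this is at most $1+3e^{2/3}a^2\le e^{6a^2}$. For $|a|\ge1/3$, we have $|a|\le3a^2$. This proves~\eqref{eq:op}.

Fix $\theta$ and let $a_i=\nu\inner\theta{\Omega_i}$. By the Markov property, conditionally on the $\Omega_i$,
\[
\E e^{\sum_ia_i\eps_i^{(h)}}=\inner1{\mathcal P_1^{a_1}\cdots\mathcal P_r^{a_r}1}\le\prod_ie^{\min\{|a_i|,3a_i^2\}}.
\]
The $a_i$ are independent $\mathcal N(0,\lambda^2)$ variables with $\lambda=\nu\|\theta\|$. If $\lambda^2\le1/12$, each factor has mean at most $(1-6\lambda^2)^{-1/2}\le e^{6\lambda^2}$. Otherwise its mean is at most $2e^{\lambda^2/2}\le e^{9\lambda^2}$. As $r\nu^2\le1/16$, the vector $\nu\sum_i\eps_i^{(h)}\Omega_i$ is $\sqrt{9/8}$-subgaussian. The lemma follows from Fact~\ref{fact:kl}(i) and $6+3\sqrt{9/8}<10$.
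\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:residual}]
We omit the round index when considering a single round. Put $m=|\Ct|$ and $Z^2=\sum_n\|g_n^t-\nabla F_n(W^t)\|^2$. Centering is an orthogonal projection, so
\begin{equation}\label{eq:spread}
\Lambda\le\sqrt m\,\Gamma+Z .
\end{equation}
For a uniform subset $\mathcal A$ of a given size, $\sum_{n\in\mathcal A}(g_n-\bar g)$ is centered and has second moment at most $|\mathcal A|\Lambda^2/m$.

If $R<DM$ or $\Gamma=0$, all rounds are uniform. Then $e^t$ is a martingale and $|e^t|_2^2\le2R(\Gamma^2+\zeta^2)$, as required. Assume from now on that $R\ge DM$ and $\Gamma>0$. Since $KR/M\ge DK\ge\ln M$,
\begin{equation}\label{eq:alpha}
e^{-\alpha^2/4}=e^{-KR/M}e^{-KR/M}\le\frac1M\cdot\frac M{KR}\le\frac1R .
\end{equation}

\emph{Step 1: Decomposition.} In a uniform round, let $\mu=\sum_{n\in\mathcal S}(g_n-\bar g)$. In a balanced round, let $\mu=2^{-J}\sum_{n\in\mathcal A}(g_n-\bar g)$, with $\mathcal A$ from~\eqref{eq:init}. The increment of the residual is $\mu$ in a uniform round, and $\mu$ plus the sum of all $\eps v$ in a balanced round.

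For each call to a walk, define the reference vector
\[
v^0=2^{-\ell}\sum_n\chi_nG_n(Y),
\]
using the orientation of that call and the samples of its round. Let $\sum_{(\ell)}$ denote the sum over the calls to walk $\ell$ in rounds $t_0,\dots,t-1$. There are at most $R$ such calls. Then $e^t=X_1+X_2+X_3+X_4$, where
\begin{align*}
X_1&=\textstyle\sum_{t'=t_0}^{t-1}\mu^{t'},\\
X_2&=\textstyle\sum_\ell\sum_{(\ell)}\eps\,(v-v^0),\\
X_3&=\textstyle\sum_\ell B_\ell\sum_{(\ell)}\eps\,(\tilde u-u),\\
X_4&=\textstyle\sum_\ell B_\ell\sum_{(\ell)}\eps\,\big(u-(\tilde u-v^0/B_\ell)\big).
\end{align*}
We will use $\sum_\ell B_\ell\le32B$.

\emph{Step 2: The term $X_1$.} Given the past, the current updates and the test, $\mu$ is centered. Its conditional second moment is at most
\[
\frac Km\Lambda^2\,\mathbf 1[\text{uniform round}]+\frac{\Lambda^2}{MH}.
\]
If $\Lambda>B$, then~\eqref{eq:spread} gives $\Lambda\le2Z$. If $\Lambda\le B$, a uniform round requires $\omega>\alpha$, which has probability at most $R^{-2}$ by~\eqref{eq:alpha}. Summing the martingale variances,
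\[
|X_1|_2^2\le4R\zeta^2+B^2+2\Gamma^2+2\zeta^2 .
\]

\emph{Step 3: The term $X_2$.} In a round $t'$, put $\delta=2L\|W^{t'}-Y\|$. Then $|\delta|_2\le2\mathsf r$, and Lemma~\ref{lem:local}(i) gives $\|g_n-G_n(Y)\|\le\delta$ for every $n$. An orientation is drawn after its block and the updates have been determined. Averaging over its independent coins gives
\begin{equation}\label{eq:pert}
\E_\chi\|v-v^0\|^2\le4^{-\ell}\,2^{\ell-1}(2\delta)^2=2^{1-\ell}\delta^2 .
\end{equation}
By the triangle inequality,
\[
|X_2|_2\le R\sum_{\ell\ge1}2^{(1-\ell)/2}\cdot2\mathsf r\le7R\,\mathsf r .
\]

\emph{Step 4: The term $X_3$.} A block has at most $2^\ell$ clients and $\sum_n\chi_n=0$. Hence $\|v\|\le2^{-\ell/2}\Lambda$. In a balanced round,
\[
\Lambda/B\le2+|\omega|/\alpha\le3+(|\omega|-\alpha)_+,
\]
since $\alpha\ge1$. Also, $\nu\|\Omega\|\le\frac12+\nu(\|\Omega\|-2\sqrt R)_+$. Therefore
\begin{align*}
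\|\tilde u-u\|&=(\|\tilde u\|-1)_+\\
&\le\tfrac16(|\omega|-\alpha)_++\nu(\|\Omega\|-2\sqrt R)_+ .
\end{align*}
By Fact~\ref{fact:tail}, \eqref{eq:alpha} and $D\le R$, the right side has $|\cdot|_2$-norm at most $C/R$. Thus $|X_3|_2\le CB$.

\emph{Step 5: The term $X_4$.} Condition on everything before the window, on all clusters and on all samples. This fixes $Y$ and the maps $G_n^{t'}$. The \emph{transcript} of the window lists, in order of occurrence, the initial points of the walks, the test values $\tilde\Lambda$, the random subsets, the orientations, the vectors $\tilde u$ and the moves. It does not list $\omega$ or $\Omega$ separately. The transcript determines the iterates and $X_4$.

Let $\mathbb P$ be its law under Algorithm~\ref{alg:main}. Let $\mathbb P_0$ be its law when the policy is given $G_n^{t'}(Y)$ in place of $g_n^{t'}$ throughout the window.

Under $\mathbb P_0$, selections do not affect later updates. In particular, the tests, the sets $\mathcal A$ and the levels above $\ell$ do not depend on walk $\ell$ or on its noise, in any round. Condition on all of these and on the orientations of level $\ell$. Then the number of calls to walk $\ell$ and their vectors $v^0$ are fixed. The differences $\tilde u-v^0/B_\ell$ are independent $\mathcal N(0,\nu^2I_D)$ vectors, so Lemma~\ref{lem:walk} applies. Removing this conditioning and summing over the levels by Fact~\ref{fact:kl}(i), we find that $X_4$ is $320B$-subgaussian under $\mathbb P_0$.

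Given the transcript so far, $\mathbb P$ and $\mathbb P_0$ generate its next entry by the same rule, except for the means of the Gaussian entries $\tilde\Lambda$ and $\tilde u$. We use the chain rule for relative entropy and
\[
\mathrm{KL}\big(\mathcal N(x,b^2I)\,\|\,\mathcal N(y,b^2I)\big)=\frac{\|x-y\|^2}{2b^2}.
\]
The two spreads differ by at most $\sqrt M\delta$. A test therefore contributes at most
\[
\frac{\alpha^2M\delta^2}{2B^2}=\frac{4KR\,\delta^2}{B^2}.
\]
By~\eqref{eq:pert}, the calls of one round contribute, in conditional expectation under $\mathbb P$, at most
\[
K\sum_{\ell\ge1}\frac{2^{1-\ell}\delta^2}{2\nu^2B_\ell^2}
=\frac{4KR\,\delta^2}{9B^2}\sum_{\ell\ge1}2^{-\ell/2}\le\frac{2KR\,\delta^2}{B^2}.
\]
Sum over at most $H$ rounds and average over the initial conditioning. This gives
\[
\E\,\mathrm{KL}(\mathbb P\|\mathbb P_0)\le24R^2\mathsf r^2/B^2 .
\]
Applying Fact~\ref{fact:kl}(ii) conditionally and then averaging,
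\[
|X_4|_2^2\le C(B^2D+R^2\mathsf r^2).
\]
Since $B^2D=4DM\Gamma^2$, adding the four bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:jump}]
We have $y^t=\sum_{i<t}\beta^{t-1-i}I^i$, and all terms are nonnegative. Also $(I^i)^2\ge hI^i$, and for every $r\ge0$,
\[
\sum_{j<r}\beta^{2j}=\frac{1+\beta^r}{1+\beta}\sum_{j<r}\beta^j\ge\frac12\sum_{j<r}\beta^j .
\]
Dropping the cross terms in $(y^t)^2$ gives
\begin{align*}
\sum_{t<T}(y^t)^2&\ge\sum_{i<T}(I^i)^2\sum_{j<T-1-i}\beta^{2j}\\
&\ge\frac h2\sum_{t<T}y^t\ \ge\ 2\sum_{t<T}\bar x^ty^t .
\end{align*}
Expanding $(\bar x^t-y^t)^2$ completes the proof.
\end{proof}

\end{document}
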